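\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}

\title{An Elementary Proof of the Convergence Rate of\\ Kolmogorov--Arnold Network Regression Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Arnold Networks (KANs) build a multivariate function from univariate splines by sums,
products and composition. Liu, Chatzi and Lai proved that least squares over a constrained class of
such networks has risk $O((\log n/n)^{2r/(2r+1)})$, uniformly over KAN targets whose components have
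Sobolev smoothness $r$. We give a short proof of their theorem, for the same estimator and the same
targets, that assumes no result from empirical process theory or spline approximation theory. The
admissible tuples of splines form a convex body. Shrinking this body by the factor $1/n$ toward its
worst point turns an exponential moment bound for a single network into a bound for all networks, so
covering numbers are never needed. Moving averages and an induction on $r$ supply the approximating
network. The resulting risk bound is explicit, and the same argument gives adaptation to unknown
smoothness in a few more lines.
\end{abstract}

\section{Introduction}

A regression function of $d$ variables with $r$ derivatives cannot in general be estimated with squared
error below the order $n^{-2r/(2r+d)}$ \citep{stone82}. Structure can restore the univariate exponent
$2r/(2r+1)$. This is known for additive models \citep{stone85} and for additive models with unknown links
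\citep{hm07}, and deep networks exploit compositional structure in a similar way \citep{sh20}.

Kolmogorov--Arnold Networks \citep{kan,kan2} encode such structure directly, by composing trainable
univariate splines with sums and products. \citet[Theorems~1 and~2]{lcl} showed that the least-squares
estimator over a sieve of two-layer spline KANs attains the rate $(\log n/n)^{2r/(2r+1)}$. Their proof
constructs an approximant from the de~Boor--Fix quasi-interpolant, bounds the metric entropy of the
sieve through the stability of the B-spline basis, and quotes an oracle inequality from empirical
process theory \citep{gkkw,vdg}. We show that the theorem needs none of these three tools.

\paragraph{Contributions.}
\begin{itemize}
\item We reprove the rate for additive and hybrid KANs, with unbounded sub-Gaussian noise and explicit
constants (Theorem~\ref{thm:main}). Only calculus and basic integration theory are assumed.
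\item We replace both the entropy bound and the quoted oracle inequality by one short lemma
(Lemma~\ref{lem:max}). The size of the sieve enters through the identity
$\operatorname{vol}(t\Theta)=t^{p}\operatorname{vol}(\Theta)$ in dimension $p$.
\item We construct the approximant without a spline basis or a stable projector
(Lemma~\ref{lem:spline}). It suffices that the bounds defining the sieve exceed those on the target by
some fixed factor $c_0>1$.
\item We recover the adaptation theorem of \citet[Theorem~3]{lcl} without a model selection theorem
(Theorem~\ref{thm:adaptive}).
\end{itemize}

\paragraph{Relation to prior proofs.}
The rates are due to \citet{lcl}; what we contribute is the argument. Later analyses of related KAN
estimators also pass through entropy: \citet{kaplan} use bracketing integrals for hazard regression, and
\citet{wwkan} use uniform covering numbers for wavelet KANs. The oracle inequalities used for deep
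networks likewise take a covering number as input (\citealp[Lemma~4]{sh20};
\citealp[Proposition~5.3]{lsyz}). The shortest earlier treatment of the stochastic error that we know
combines an exponential moment bound with a union bound over a single net. It goes back at least to
\citet{barron91} for discrete classes, and it is the chaining-free case of \citet[Theorem~1]{bgs}. We use
the same negatively biased process as \citet{bgs}, and Step~1 of Lemma~\ref{lem:max} verifies their moment
condition by a direct calculation. That route must still construct a net, count it, and pass from the net
to the class. We apply the volume comparison behind such counts directly to the maximum, which removes
the net from the proof.

The individual devices are borrowed. Integrating an exponential moment against a prior is the basic step
of PAC-Bayesian analysis \citep{zhang06,catoni07}. Shrinking a convex set toward its best point is the
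argument of \citet{bk99} for universal portfolios, used also by \citet{hak07}; they rely on concavity of
the objective, for which we substitute a Lipschitz bound. Our moving-average operator is a shifted form
of the smoothing formula of \citet{schoenberg46}, and the induction that raises its order is the
classical one in \citet[Ch.~XII]{deboor}. Lemma~\ref{lem:perturb} is the elementary perturbation
estimate that appears in both the approximation lemma and the entropy lemma of \citet{lcl}.

\section{Setup}

The data are $Y_i=f_0(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i\in[0,1]^d$ of law $P_X$. The norm of
$L^2(P_X)$ is written $\|\cdot\|$, and $\|\cdot\|_\nu$ is the Lebesgue $L^\nu$ norm on the domain of a
function. For a compact interval $\mathcal J$ cut into $k+1$ equal cells, $S_{k,m}(\mathcal J)$ denotes the
splines of order $m$: the $C^{m-2}$ piecewise polynomials of degree less than $m$, or the step functions
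if $m=1$.

Fix integers $Q,d,r\ge1$ and $m\ge\max\{r,2\}$, and constants $M,M_g,L>0$ and $B\ge0$. Fix any $c_0>1$;
when $m=2$ we also allow $c_0=1$. These choices include the constant $c_0$ of \citet{lcl}
(Remark~\ref{rem:c0}). Put
\[
(M',M_g',L')=c_0\,(M,M_g,L),\qquad \bar M=\max\{dM',(M')^d\},\qquad \I=[-\bar M-1,\bar M+1].
\]
A tuple $\theta=(g_q,\psi_{qj})_{q\le Q,\,j\le d}$ of Lipschitz functions $g_q$ on $\I$ and continuous
functions $\psi_{qj}$ on $[0,1]$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\|\psi_{qj}\|_\infty\le M',\qquad \|g_q\|_\infty\le M_g',\qquad \|g_q'\|_\infty\le L'
\qquad\text{for all }q,j.
\end{equation}
An admissible tuple and a pattern $\tau\in\{\mathrm{add},\mathrm{mult}\}^Q$ define the network
\[
f^\tau_\theta(x)=\sum_{q=1}^Q g_q\big(T_q(x)\big),\qquad
T_q(x)=\begin{cases}\sum_{j=1}^d\psi_{qj}(x_j)&\text{if }\tau_q=\mathrm{add},\\[2pt]
\prod_{j=1}^d\psi_{qj}(x_j)&\text{if }\tau_q=\mathrm{mult}.\end{cases}
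\]
This makes sense because $|T_q|\le\bar M$.

\subsection{Assumptions}

These are the assumptions of \citet{lcl}, without their lower bound on the design density.

\begin{assumption}[Design]\label{ass:design}
$P_X$ has a Lebesgue density bounded above by $C_X$.
\end{assumption}

\begin{assumption}[Sampling and noise]\label{ass:noise}
The $(X_i,\varepsilon_i)$ are independent copies of a pair $(X,\varepsilon)$ with
$\E[\varepsilon\mid X]=0$ and $\E[e^{\lambda\varepsilon}\mid X]\le e^{\lambda^2\sigma^2/2}$ for every
real $\lambda$.
\end{assumption}

\begin{assumption}[Target]\label{ass:target}
$f_0=f^\tau_\theta$ for some pattern $\tau$ and some components $\psi_{qj}\in W^{r,2}([0,1])$ and
$g_q\in W^{r,\infty}(\I)$ satisfying
\[
\|\psi_{qj}\|_\infty\le M,\quad \|\psi_{qj}^{(r)}\|_2\le B,\qquad
\|g_q\|_\infty\le M_g,\quad \|g_q'\|_\infty\le L,\quad |\I|^r\|g_q^{(r)}\|_\infty\le B.
\]
The set of these targets is denoted $\F_r^{\mathrm{KAN}}$.
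\end{assumption}

\paragraph{The spline sieve.}
Let $\Theta_k$ be the set of admissible tuples with $g_q\in S_{k,m}(\I)$ and $\psi_{qj}\in S_{k,m}([0,1])$.
The sieve is $\F_k=\{f_\theta^\tau:\theta\in\Theta_k,\ \tau\in\{\mathrm{add},\mathrm{mult}\}^Q\}$, and the
estimator is any measurable choice of
\begin{equation}\label{eq:erm}
\hat f_{n,k}\in\arg\min_{f\in\F_k}\ \sum_{i=1}^n\big(Y_i-f(X_i)\big)^2 .
\end{equation}
Nothing below changes if $\tau$ is restricted to a set of patterns containing that of $f_0$.

Although $\F_k$ need not be convex, $\Theta_k$ is. By \eqref{eq:adm} it is the closed unit ball of a norm on
a vector space of dimension
\[
p_k=Q(d+1)(k+m).
\]

\section{Main Results}

The risk bound involves the following constants, which are independent of $n$, $k$, $r$ and $f_0$:
\begin{gather*}
\rho=\max\{1,(M')^{d-1}\},\qquad b=2QM_g',\qquad v=4\sigma^2+b^2,\qquad
\Lambda=2Q(M_g'+L'\rho\,dM'),\\
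k_0=m+\frac{mB}{(c_0-1)\min\{M,M_g,L\}},\qquad
A=k_0^m\,Q\max\big\{M_g,\ B\big(1+L'\rho\,d\sqrt{C_X}\big)\big\}.
\end{gather*}
If $c_0=1$, take $k_0=m$. Appendix~\ref{app:proofs} contains the proofs, which use three simple
properties of moving averages checked in Appendix~\ref{app:splines}.

\begin{theorem}[Additive and hybrid KAN]\label{thm:main}
Under Assumptions~\ref{ass:design}--\ref{ass:target}, for all $n\ge3$ and $k\ge1$,
\begin{equation}\label{eq:main}
\E\|\hat f_{n,k}-f_0\|^2\ \le\ \frac{2A^2}{k^{2r}}
+\frac{2v\,(p_k\log n+Q\log2)+2\Lambda(3b+2\sigma)}{n}.
\end{equation}
In particular, if $k_n\asymp(n/\log n)^{1/(2r+1)}$, then for all $n\ge3$
\begin{equation}\label{eq:rate}
\sup_{f_0\in\F_r^{\mathrm{KAN}}}\E\|\hat f_{n,k_n}-f_0\|^2\ \le\ C\Big(\frac{\log n}{n}\Big)^{\frac{2r}{2r+1}},
\end{equation}
where $C$ is determined by $(Q,d,m,c_0,M,M_g,L,B,\sigma,C_X)$ and the constants implicit in the choice
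of~$k_n$.
\end{theorem}

This contains Theorems~1 and~2 of \citet{lcl}, where $c_0$ is a function of $m$. It also recovers their
factor $\rho^2=\max\{1,(M')^{2(d-1)}\}$ for multiplicative nodes. When all nodes are additive, $\rho$ may be
replaced by $1$ throughout the proof, and restoring it multiplies the right side of \eqref{eq:main} by at
most $\rho^2$.

\paragraph{Why no covering is needed.}
The risk is controlled by the maximum of a random function $Z$ on $\Theta_k$ with $\E e^{Z(\theta)}\le1$
for every $\theta$. The average of $e^Z$ over $\Theta_k$ therefore has expectation at most $1$. Now shrink
$\Theta_k$ by the factor $1/n$ toward a maximizer of $Z$. The shrunken copy lies in $\Theta_k$, fills the
fraction $n^{-p_k}$ of it, and carries only values of $Z$ within $O(1)$ of the maximum. So the maximum is
at most about $p_k\log n$. Lemma~\ref{lem:max} makes this precise, and Table~\ref{tab:compare} compares
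the two proofs.

\begin{table}[t]
\centering\small
\caption{The tools used at each stage of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{0.18\textwidth}p{0.43\textwidth}p{0.32\textwidth}@{}}
\toprule
Stage & \citet{lcl} & This paper\\
\midrule
Approximation & Error bound and two stability bounds for the de~Boor--Fix projector (quoted)
& Moving averages and induction\\[2pt]
Size of the sieve & Stability of the B-spline basis (quoted), a coefficient box, a net inside the constraint set
& Volume of a dilate\\[2pt]
Stochastic error & Oracle inequality for least squares (quoted)
& $e^{-y}\le1-y+y^2/2$ for $y\ge0$, Tonelli, Jensen\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Adaptivity}

Lemma~\ref{lem:max} bounds an exponential moment, so it can be summed over several values of $k$. This
gives Theorem~3 of \citet{lcl}, whose penalty constant $\kappa\sigma^2$ is our $\kappa$.

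\begin{theorem}[Unknown smoothness]\label{thm:adaptive}
Let Assumptions~\ref{ass:design} and~\ref{ass:noise} hold, let $n\ge3$, and fix $\kappa\ge v$. Let $\K_n$ be
the set of powers of two in $[1,n]$, and let $\hat k$ minimize
\[
\sum_{i=1}^n\big(Y_i-\hat f_{n,k}(X_i)\big)^2+\kappa\,p_k\log n
\]
over $k\in\K_n$. Then $\hat f_{n,\hat k}$ satisfies the bound \eqref{eq:rate} for every
$r\in\{1,\dots,m\}$, with a constant that depends also on $\kappa$ but not on $r$.
\end{theorem}

\section{Conclusion}

The convergence rate of spline KAN least squares follows from a pointwise perturbation bound, a
one-dimensional induction and a comparison of volumes. The statistical part uses only that the networks
are uniformly bounded and Lipschitz in a parameter ranging over a convex body. We have not tried to
remove the logarithmic factor, which here comes from the volume ratio $n^{-p_k}$. The lower bound and
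the identifiability results of \citet{lcl} have separate proofs, which we do not revisit.

\appendix

\section{Spline Background}\label{app:splines}

Let $\delta=1/(k+1)$. Splines of order $1$ with knots in $\delta\mathbb Z$ are step functions, and those of
order $j+1$ are the primitives of those of order $j$. Each integration adds one constant, so
$\dim S_{k,m}([0,1])=k+m$.

Let $u$ be absolutely continuous on $[0,1]$. Extend it to $\mathbb R$ by its endpoint values, so that
$u'=0$ outside $[0,1]$, and define
\[
V_1u(x)=u\big(\delta\lfloor x/\delta\rfloor\big),\qquad
V_{j+1}u(x)=\frac1\delta\int_x^{x+\delta}V_ju(t)\,dt .
\]
The linear operators $V_m$ have the following properties on $[0,1]$.

\begin{enumerate}
\item[(V1)] $V_mu\in S_{k,m}([0,1])$. This follows by induction, since $V_{j+1}u$ is a primitive of
$\big(V_ju(\cdot+\delta)-V_ju\big)/\delta$.

\item[(V2)] $\|V_mu-u\|_\nu\le(m/k)\|u'\|_\nu$ and $\|V_mu-u\|_\infty\le\|u'\|_\nu$ for $1\le\nu\le\infty$.
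Indeed, $V_mu(x)$ is an average of values of $u$ on $[x-\delta,x+(m-1)\delta]$, so
\[
|V_mu(x)-u(x)|\le\int_{-\delta}^{(m-1)\delta}|u'(x+t)|\,dt .
\]
Minkowski's integral inequality gives the first bound. The second holds because the integral is at most
$\|u'\|_1\le\|u'\|_\nu$.

\item[(V3)] If $m\ge2$, then $\|V_mu\|_\infty\le\|u\|_\infty$ and $\|(V_mu)'\|_\infty\le\|u'\|_\infty$.
Indeed, $V_2u$ is the piecewise linear interpolant of $u$ at the knots, and neither linear interpolation
nor averaging increases a supremum norm or a Lipschitz constant.
\end{enumerate}

\section{Deferred Remarks}

These remarks confirm that our conventions cover every case of the original theorem.

\begin{remark}[The constant $c_0$]\label{rem:c0}
In \citet{lcl}, $c_0\ge1$ bounds the supremum-norm operator norm of a linear projector $\Pi$ onto
$S_{k,m}$. For $m\ge3$ this forces $c_0>1$. Otherwise each functional $u\mapsto\Pi u(x)$ on $C([0,1])$
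would have norm one and send $1$ to $1$, so it would be a probability measure. Since $\Pi$ fixes
$(\cdot-x)^2$, that measure would be the point mass at $x$, and every continuous function would be a
spline.
\end{remark}

\begin{remark}[Vanishing constants]
We took $M,M_g,L$ positive. If $M_g=0$, the target and the estimator both vanish. If $M=0$ or $L=0$, the
target is a constant that belongs to every $\F_k$. There is then no approximation error, and
Lemma~\ref{lem:max} holds with volume taken in the linear span of $\Theta_k$, whose dimension is at most
$p_k$.
\end{remark}

\section{Proofs}\label{app:proofs}

\subsection{Three lemmas}

\begin{lemma}[Perturbing the components]\label{lem:perturb}
For admissible tuples $\theta,\tilde\theta$, any pattern $\tau$ and any $x\in[0,1]^d$,
\[
|f^\tau_\theta(x)-f^\tau_{\tilde\theta}(x)|\ \le\ \sum_{q=1}^Q\Big(\|g_q-\tilde g_q\|_\infty
+L'\rho\sum_{j=1}^d|\psi_{qj}(x_j)-\tilde\psi_{qj}(x_j)|\Big).
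\]
\end{lemma}

\begin{proof}
We have $|g_q(T_q)-\tilde g_q(\tilde T_q)|\le\|g_q-\tilde g_q\|_\infty+L'|T_q-\tilde T_q|$. On the cube
$[-M',M']^d$, both the sum and the product of the coordinates have all partial derivatives bounded by
$\rho$. The mean value theorem finishes the proof.
\end{proof}

\begin{lemma}[Approximating one component]\label{lem:spline}
Let $\nu\in\{2,\infty\}$ and $k\ge m\ge\max\{r,2\}$. Put $\eta=0$ if $r=1$ or $m=2$, and $\eta=Bm/k$
otherwise. For every $\phi\in W^{r,\nu}([0,1])$ with $\|\phi^{(r)}\|_\nu\le B$ there is
$s\in S_{k,m}([0,1])$ such that
\[
\|s-\phi\|_\nu\le B(m/k)^r,\qquad \|s\|_\infty\le\|\phi\|_\infty+\eta,\qquad
\text{and, if }\nu=\infty,\quad\|s'\|_\infty\le\|\phi'\|_\infty+2\eta .
\]
\end{lemma}

\begin{proof}
We prove the first bound by induction on $r$, for all orders $m\ge r$. If $r=1$, let $w=0$. If $r\ge2$,
apply the induction hypothesis to $\phi'$ with order $m-1$, and let $w\in S_{k,m}$ be a primitive of the
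resulting spline. In both cases $u=\phi-w$ satisfies $\|u'\|_\nu\le B(m/k)^{r-1}$. Set
\[
s=w+V_mu,\qquad\text{so that}\qquad s-\phi=V_mu-u .
\]
Then $s\in S_{k,m}$ by (V1), and $\|s-\phi\|_\nu\le B(m/k)^r$ by (V2).

It remains to check the other two bounds. If $r=1$ or $m=2$, then $V_mw=w$, so $s=V_m\phi$ and (V3)
applies. Otherwise $\|u'\|_\nu\le Bm/k=\eta$. Then $\|s-\phi\|_\infty\le\eta$ by (V2), and
$\|s'-\phi'\|_\infty\le2\eta$ by (V3) when $\nu=\infty$.
\end{proof}

For $f\in\F_k$ write $h=f-f_0$, so that $|h|\le b$, and define
\begin{gather}
\Delta(f)=\sum_{i=1}^n\big[(Y_i-f(X_i))^2-\varepsilon_i^2\big]
=\sum_{i=1}^n\big[h(X_i)^2-2\varepsilon_ih(X_i)\big],\notag\\
Z(f)=\frac1v\Big(\frac n2\|h\|^2-\Delta(f)\Big),\qquad
\xi=\frac\Lambda v\Big(3b+\frac2n\sum_{i=1}^n|\varepsilon_i|\Big).\label{eq:Z}
\end{gather}
The estimator \eqref{eq:erm} minimizes $\Delta$. Letting $\lambda\to0$ in
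$1+\lambda^2\E\varepsilon^2/2\le\E\cosh(\lambda\varepsilon)\le e^{\lambda^2\sigma^2/2}$ shows that
$\E\varepsilon^2\le\sigma^2$. Together with $\E[\varepsilon\mid X]=0$, this gives
\begin{equation}\label{eq:means}
\E\Delta(f)=n\|f-f_0\|^2,\qquad v\,\E\xi\le\Lambda(3b+2\sigma).
\end{equation}
By Lemma~\ref{lem:perturb}, $\theta\mapsto Z(f^\tau_\theta)$ is continuous on the compact set $\Theta_k$.
Hence $Z_k^*=\max_{f\in\F_k}Z(f)$ exists and is measurable. It is integrable because $|h|\le b$.

\begin{lemma}[The maximum over the sieve]\label{lem:max}
For every $k\ge1$, \ $\E\exp(Z_k^*-\xi)\le2^Qn^{p_k}$.
\end{lemma}

\begin{proof}
\emph{Step 1 (one network).} Fix $f\in\F_k$ and abbreviate $h=h(X)$. The quantity
$y=h^2/v-2\sigma^2h^2/v^2$ lies in $[0,h^2/v]$, so $y^2\le b^2h^2/v^2$. Assumption~\ref{ass:noise} with
$\lambda=2h/v$ gives
\[
\E\big[e^{(2\varepsilon h-h^2)/v}\,\big|\,X\big]\ \le\ e^{-y}\ \le\ 1-y+\frac{y^2}2
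\ \le\ 1-\frac{h^2}v+\frac{(4\sigma^2+b^2)h^2}{2v^2}\ =\ 1-\frac{h^2}{2v}.
\]
The expectation of the right side is $1-\|h\|^2/(2v)\le e^{-\|h\|^2/(2v)}$. Multiplying over the $n$
independent observations yields
\begin{equation}\label{eq:one}
\E e^{Z(f)}\le1 .
\end{equation}

\emph{Step 2 (all networks).} Fix a pattern $\tau$ and drop it from the notation. For a given sample, let
$\theta^*$ maximize $Z(f_\theta)$ over $\Theta_k$, and put
\[
\Theta^*=\theta^*+\tfrac1n(\Theta_k-\theta^*).
\]
By convexity $\Theta^*\subset\Theta_k$, and the uniform probability measure $\pi$ on $\Theta_k$ gives it mass
$n^{-p_k}$.

Let $\theta\in\Theta^*$. In the supremum norm, its outer components are within $2M_g'/n$ of those of
$\theta^*$, and its inner components are within $2M'/n$. So
$\|f_\theta-f_{\theta^*}\|_\infty\le\Lambda/n$ by Lemma~\ref{lem:perturb}. Passing from $\theta^*$ to
$\theta$ therefore changes $h$ by at most $\Lambda/n$ and $h^2$ by at most $2b\Lambda/n$ at every point.
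By \eqref{eq:Z}, it changes $Z$ by at most $\xi$. Consequently, for every sample,
\[
n^{-p_k}\exp\Big(\max_{\theta\in\Theta_k}Z(f_\theta)-\xi\Big)
\ \le\ \int_{\Theta^*}e^{Z(f_\theta)}\,d\pi(\theta)\ \le\ \int_{\Theta_k}e^{Z(f_\theta)}\,d\pi(\theta).
\]
The last integral has expectation at most $1$, by \eqref{eq:one} and Tonelli's theorem. Summing over the
$2^Q$ patterns proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1 (a comparison network).} We claim that some nonrandom $f_k\in\F_k$ satisfies
\begin{equation}\label{eq:approx}
\|f_k-f_0\|\le Ak^{-r}.
\end{equation}
If $k<k_0$, take $f_k=0$; then $\|f_0\|\le QM_g\le QM_g(k_0/k)^r\le Ak^{-r}$.

If $k\ge k_0$, apply Lemma~\ref{lem:spline} to each component of $f_0$. Use $\nu=2$ for $\psi_{qj}$. Use
$\nu=\infty$ for $g_q$, after mapping $\I$ affinely onto $[0,1]$; the rescaled function has $r$-th
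derivative bounded by $|\I|^r\|g_q^{(r)}\|_\infty\le B$. Back on $\I$, the slope bound increases by at most
$2\eta/|\I|\le\eta$. Thus the splines exceed each of the bounds $M,M_g,L$ by at most $\eta$. The choice of
$k_0$ ensures $\eta\le(c_0-1)\min\{M,M_g,L\}$, so they form an admissible tuple. Let $f_k$ be its network,
with the pattern of $f_0$. Each marginal density of $P_X$ is at most $C_X$, so Lemma~\ref{lem:perturb} gives
\[
\|f_k-f_0\|\le Q\big(1+L'\rho\,d\sqrt{C_X}\big)B(m/k)^r\le Ak^{-r}.
\]

\emph{Step 2 (the risk).} By \eqref{eq:Z}, and because $\hat f_{n,k}$ minimizes $\Delta$,
\[
\frac n2\|\hat f_{n,k}-f_0\|^2=\Delta(\hat f_{n,k})+vZ(\hat f_{n,k})\le\Delta(f_k)+vZ_k^* .
\]
Lemma~\ref{lem:max} and Jensen's inequality give $\E Z_k^*\le p_k\log n+Q\log2+\E\xi$. Taking expectations
and using \eqref{eq:means} and \eqref{eq:approx} proves \eqref{eq:main}.

Since $p_k\le Q(d+1)(m+1)k$ and $\log n\ge1$, the right side of \eqref{eq:main} is at most a constant
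times $k^{-2r}+k\log n/n$. At $k=k_n$ both terms have order $(\log n/n)^{2r/(2r+1)}$. No constant depends
on $f_0$, and \eqref{eq:rate} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
Let $U=\max_{k\in\K_n}(Z_k^*-p_k\log n)$. The variable $\xi$ is the same for all $k$, so summing
Lemma~\ref{lem:max} over $\K_n$ gives $\E e^{U-\xi}\le2^Q|\K_n|\le2^Qn$. By Jensen's inequality,
$\E U\le\log(2^Qn)+\E\xi$. Write $\hat f=\hat f_{n,\hat k}$. Using $\kappa\ge v$ and then the definition of
$\hat k$, we find for every $k\in\K_n$ that
\[
\frac n2\|\hat f-f_0\|^2=\Delta(\hat f)+vZ(\hat f)
\le\Delta(\hat f)+\kappa p_{\hat k}\log n+vU
\le\Delta(f_k)+\kappa p_k\log n+vU .
\]
By \eqref{eq:means} and \eqref{eq:approx}, the risk is at most a constant times $k^{-2r}+k\log n/n$. Choose
$k\in\K_n$ within a factor $2$ of $(n/\log n)^{1/(2r+1)}$, which is possible because this number lies in
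$[1,n]$. Since $r\le m$, the resulting constant can be taken independent of $r$.
\end{proof}

\end{document}
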